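# Manifold Filter-Combine Networks in High Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold Filter-Combine Networks (MFCNs) are implemented on point clouds through a graph Laplacian, and the constants in their convergence guarantees depend on the intrinsic dimension $d$. We determine what this dependence hides. For manifolds and densities obeying dimension-independent regularity bounds, the usual implementation on the symmetric $k$-NN graph needs $(cd)^{d/2}$ samples to reach a fixed accuracy, however its Laplacian is rescaled. We then prove that a different Laplacian, built from the same neighbor lists, converges to the same limit at the rate $(\log n/n)^{2/(d+8)}$, with a constant that depends on neither the intrinsic nor the ambient dimension. This holds for eigenvalues, spectral filters, and deep networks, with no bandlimit assumption. Hence $e^{\mathcal O(d)}$ samples suffice, and we show that every method needs exponentially many.

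## 1 Introduction

Geometric deep learning (Bronstein et al., 2017) builds neural networks around the geometry of their domain. When the domain is a manifold, convolutions can be defined as functions of a manifold Laplacian. When only samples are available, that operator is replaced by a graph Laplacian, and several works prove that the resulting networks converge (Chew et al., 2023; Wang et al., 2023).

Johnson et al. (2023) organized such networks into the filter-combine framework and obtained the rate $(\log n/n)^{1/(d+4)}$ on $k$-NN graphs with non-uniform densities. Their motivation is high-dimensional data, for which methods designed for surfaces are unavailable. Their rate, however, describes one fixed manifold. This matters because a bound of the form $C_dn^{-1/d}$ is informative only when $n\ge C_d^{\,d}$. Any growth of the constant makes the sample requirement superexponential.

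In this work, we show that for the symmetric $k$-NN graph the constant does grow, and that the growth can be removed. The edges of a $k$-NN graph tend to point toward denser regions. If the edges have length $\epsilon$, this drift has size about $\epsilon^2$, whereas their random displacement in any one direction has size about $\epsilon/\sqrt d$. Once $\epsilon\gg d^{-1/2}$, the drift dominates and the graph Laplacian mistakes it for diffusion. A walk that follows one edge forward and another backward cancels the drift. Our main result is that the cancellation is accurate uniformly in the dimension, on curved manifolds, even though the density may vary by a factor exponential in $d$ within a single neighborhood.

### 1.1 Contributions

1. Theorem 1 bounds the generator of the forward-backward walk above and below in terms of the manifold Laplacian, with dimension-free constants.
2. Theorems 2 and 3 give dimension-free convergence of eigenvalues, filters, and MFCNs. The inputs are arbitrary $L^2$ signals, and for normalized weights the error is linear in the depth. Theorem 4 shows that the number of neighbors can also be taken independent of $d$.
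3. Theorem 5 shows that the symmetric $k$-NN implementation needs $(cd)^{d/2}$ samples, already for von Mises–Fisher distributions on the sphere.
4. Theorem 6 shows that no method works with $2^d$ samples. The sample complexity at a fixed accuracy is therefore $e^{\Theta(d)}$.

### 1.2 Notation

Throughout, $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected $d$-dimensional manifold without boundary, and $x_1,\dots,x_n$ are independent samples from a distribution $\mu$ with smooth density $\rho$. Norms and inner products of functions are those of $L^2(\mu)$. Balls $B(x,t)$ are open Euclidean balls, and $\omega_d$ is the volume of the unit ball of $\mathbb R^d$. Derivatives are measured in the operator norm of multilinear maps.

We put $(P_nf)(i)=f(x_i)/\sqrt n$ and $\|\mathbf x\|_{\rm rms}=(\mathbb E\|\mathbf x\|_2^2)^{1/2}$, so that $\|P_nf\|_{\rm rms}=\|f\|$. For a number of neighbors $1\le k<n$, we set
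$$q=\frac kn,\qquad \epsilon=q^{1/d},\qquad \tau=\frac{2\epsilon^2}{(d+2)\,\omega_d^{2/d}} .$$
By Stirling's formula, $\tau\asymp\epsilon^2$. The constants $c,C>0$, and those implied by $\mathcal O$ and $\asymp$, depend only on the parameter $\Lambda$ of Definition 1. **They never depend on $d$ or $D$.**

### 1.3 Organization

Section 2 reviews the background, and Section 3 describes the data model and the implementation. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. All proofs are in the appendices.

## 2 Background and Preliminaries

### 2.1 Manifold Filter-Combine Networks

The manifold Laplacian associated with $k$-NN graphs is
$$\mathcal Lf=-\frac1{2\rho}\operatorname{div}(\rho^{1-2/d}\nabla f),\qquad \langle f,\mathcal Lf\rangle=\frac12\int\rho^{-2/d}|\nabla f|^2\,d\mu ,$$
with eigenvalues $0=\lambda_1<\lambda_2\le\cdots$. An MFCN layer (Johnson et al., 2023) filters its input channels, combines features, combines filters, and applies an activation:
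$$f^{(\ell+1)}_{j,m}=\sigma\Big(\sum_i\alpha^{(\ell,m)}_{j,i}\sum_p\theta^{(\ell,i)}_{p,m}\,w^{(\ell)}_{i,p}(\mathcal L)f^{(\ell)}_p\Big).\tag{1}$$
The pairs $(j,m)$ are then relabeled as channels. The size of the weights is measured by
$$A_1^{(\ell)}=\max_{i,m}\sum_p|\theta^{(\ell,i)}_{p,m}|,\qquad A_2^{(\ell)}=\max_{j,m}\sum_i|\alpha^{(\ell,m)}_{j,i}|.$$

### 2.2 Graph Laplacians and Their Continuum Limits

Let $a_{ij}=1$ if $x_j$ is one of the $k$ samples nearest to $x_i$, excluding $x_i$ itself, and let $a_{ij}=0$ otherwise. Ties may be broken by any rule. The unweighted symmetric $k$-NN graph has adjacency matrix $\mathbf A_{ij}=\max(a_{ij},a_{ji})$ and degree matrix $\mathbf D$. We write $\mathbf L^{\rm sym}=(\mathbf D-\mathbf A)/k$.

The limit of a suitable multiple of this matrix is $\mathcal L$ (Ting et al., 2010). Calder and García Trillos (2022) proved the spectral convergence rate on which Johnson et al. rely. For fixed $d$, faster rates are known for other graphs and norms, including exponents better than ours (Cheng et al., 2024; García Trillos et al., 2025). Divol (2026) compares empirical and population Laplacians on metric measure spaces.

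We know of no earlier convergence theorem for $k$-NN Laplacians on curved manifolds whose constants are independent of $d$. In work on $\epsilon$-graphs that makes the dimension explicit, the radius is required to be below the reach divided by $\sqrt{27d}$ (García Trillos et al., 2020; García Trillos et al., 2019, Theorem 2). On the unit sphere, a ball that small is typically empty unless $n\ge(cd)^{d/2}$.

### 2.3 Hubs and Shared Neighbors

In high dimension, the in-degrees $N_j=\sum_ia_{ij}$ can be very uneven, a phenomenon called hubness (Radovanović et al., 2010). We will weight each shared neighbor by $1/N_j$. This normalization is not new. It gives the hub chain of Lempel and Moran (2000), and it is the anchor graph normalization of Liu et al. (2010) with every sample as an anchor. Neuman (2023) studies a differently weighted shared-neighbor graph in fixed dimension.

Our analysis borrows three ideas. Forward-backward chains with a Gaussian forward step are known to satisfy dimension-free estimates (Chen et al., 2022; Klartag and Putterman, 2023). The weight $(r^2-|x-y|^2)_+$ is modeled on the interpolation kernel of Burago et al. (2014). Finally, Lemma 3 is a weighted Poincaré inequality of the kind studied by Bobkov and Ledoux (2009) and Nguyen (2014), and we prove it by the Bochner–Reilly method, as in Kolesnikov and Milman (2017). Here it must hold with a nearly optimal constant in the presence of negative curvature of order $d$.

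## 3 A Shared-Neighbor Implementation

### 3.1 The Data Model

**Definition 1 (Regular pairs).** For $\Lambda\ge1$, the pair $(\mathcal M,\mu)$ is *$\Lambda$-regular* if the following hold.

1. For each $x_0\in\mathcal M$, there is a smooth map $h$ from the ball of radius $1/\Lambda$ in $T_{x_0}\mathcal M$ to the normal space, with $h(0)=0$, $Dh(0)=0$, and $\|D^jh\|\le\Lambda$ for $j=2,3,4$. The image of $x(z)=x_0+z+h(z)$ lies in $\mathcal M$ and contains $\mathcal M\cap B(x_0,1/\Lambda)$.
2. The density is $\rho=\omega_d^{-1}e^{-dU}$, where $|U|$, $|\nabla U|$, and $\|\nabla^2U\|$ are at most $\Lambda$.

A single $\Lambda$ covers the unit spheres of all dimensions, and likewise all ellipsoids with semi-axes in a fixed compact subinterval of $(0,\infty)$. The ratio $\max\rho/\min\rho$ may be exponential in $d$, as it is for von Mises–Fisher distributions with concentration of order $d$. Since $\rho^{-2/d}\asymp1/d$, the operator $\mathcal L$ needs no further normalization. On the uniform sphere, for instance, $\lambda_2\asymp1$.

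### 3.2 Implementation on Point Clouds

**Definition 2 (Shared-neighbor Laplacian).** We set
$$\mathbf K_{il}=\frac1k\sum_{j:\,N_j>0}\frac{a_{ij}a_{lj}}{N_j},\qquad \mathbf L_n=\frac{\mathbf I-\mathbf K}{\tau},$$
and denote the eigenvalues of $\mathbf L_n$ by $\lambda_1^n\le\dots\le\lambda_n^n$.

The matrix $\mathbf K$ is symmetric, positive semidefinite, and doubly stochastic. It can be applied to a vector in $\mathcal O(nk)$ operations.

The discrete network starts from $\mathbf x_m^{(0)}=P_nf_m^{(0)}$ and applies (1) with $\mathbf L_n$ in place of $\mathcal L$. Filters act through the functional calculus, without truncation. The activation acts on sample values, that is, as $\mathbf x\mapsto\sigma(\sqrt n\,\mathbf x)/\sqrt n$. For ReLU and the absolute value, this is just $\sigma(\mathbf x)$.

## 4 Convergence Analysis

In this section, $(\mathcal M,\mu)$ is $\Lambda$-regular. There are two sources of error: the neighborhoods have positive radius, and each contains finitely many samples. We separate them with a population version of $\mathbf K$.

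Let $B_x=B(x,r(x))$ be the ball of measure $q$ about $x$, and let $S_y=\{x:y\in B_x\}$. Draw $X$ from $\mu$, and then draw $Y$ from $\mu$ conditioned on $B_X$. Given $Y=y$, the law of $X$ is $\mu$ conditioned on $S_y$. Define
$$\mathcal Kf(x)=\mathbb E\big[\,\mathbb E[f(X)\mid Y]\,\big|\,X=x\big],\qquad \mathcal L_\epsilon=\frac{I-\mathcal K}\tau .$$

**Theorem 1.** *If $\epsilon\le c$, then, as quadratic forms,*
$$\frac{\mathcal L}{1+C\epsilon^2(1+\mathcal L)}\ \le\ \mathcal L_\epsilon\ \le\ (1+C\epsilon^2)\,\mathcal L .$$
*In particular, $\|(I+\mathcal L_\epsilon)^{-1}-(I+\mathcal L)^{-1}\|\le C\epsilon^2$.*

The proof is in Appendices A and B. It never approximates $\mu$ on a ball by the uniform measure, since the two can be almost mutually singular.

**Definition 3 (Admissible filters).** A filter is *admissible* if $w(\lambda)=\varphi(1/(1+\lambda))$ for some $\varphi\in C^2([0,1])$. We write $A(w)=\|\varphi\|_{C^2}$.

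Heat kernels, polynomials of heat kernels, diffusion wavelets, and compactly supported $C^2$ filters are all admissible. The next two theorems are proved in Appendix C.

**Theorem 2.** *Suppose that $\epsilon\le c$ and $k\ge C^d\log n$, and put*
$$e_n=\epsilon^2+C^d\epsilon^{-2}\sqrt{\log n/k}.$$

1. *With probability at least $1-n^{-9}$, we have $|\lambda_j^n-\lambda_j|\le C(1+\lambda_j)^2e_n$ for all $j\le n$.*
2. *For every admissible $w$ and every $f\in L^2(\mu)$,*
$$\|w(\mathbf L_n)P_nf-P_nw(\mathcal L)f\|_{\rm rms}\le C\,A(w)\,e_n\|f\|.$$

*Moreover, there are $C_0,C_1$, depending only on $\Lambda$, such that for $n\ge C_1^d$ the choice $k=\lceil C_0^d\,n(\log n/n)^{d/(d+8)}\rceil$ satisfies the hypotheses and gives*
$$e_n\le C\Big(\frac{\log n}n\Big)^{\frac2{d+8}}.\tag{2}$$

**Theorem 3.** *Under the hypotheses of Theorem 2, consider an MFCN whose filters satisfy $|w|\le1$ and $A(w)\le W$, and whose activation is nonexpansive with $\sigma(0)=0$. Then*
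$$\max_m\|\mathbf x_m^{(\ell)}-P_nf_m^{(\ell)}\|_{\rm rms}\le CW\,\ell\,e_n\Big(\prod_{i<\ell}A_1^{(i)}A_2^{(i)}\Big)\max_m\|f_m^{(0)}\|.$$

The choice of $k$ in (2) grows exponentially with $d$. For bounded signals and heat filters, a much sparser graph is enough, as we prove in Appendix D.

**Theorem 4.** *If $\epsilon\le c$, then for every $t>0$ and every bounded measurable $f$,*
$$\|e^{-t\mathbf L_n}P_nf-P_ne^{-t\mathcal L}f\|_{\rm rms}\le C_t\big(\epsilon^2+\epsilon^{-1}k^{-1/4}\big)\|f\|_\infty,$$
*where $C_t$ depends only on $t$ and $\Lambda$.*

**Remark 1.** After enlarging $C_t$, an accuracy $\delta<1$ is therefore reached with about $(C_t/\delta)^6$ neighbors and $(C_t/\delta)^{d/2+6}$ samples. Heat kernels are contractions on $L^\infty$. Thus the recursion proving Theorem 3 extends this bound to any fixed MFCN whose filters are finite linear combinations of heat kernels and the identity.

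## 5 Lower Bounds

We first show that the symmetric graph admits no bound like (2). In this section, $\Lambda_0$, $c$, and $C$ are absolute constants. The proofs are in Appendices E and F.

**Theorem 5.** *Suppose that $n\le(cd)^{d/2}$ and $k\ge C\max\{\epsilon^{-2},\log n\}$. Then there is a von Mises–Fisher distribution $\mu$, possibly uniform, such that $(\mathbb S^d,\mu)$ is $\Lambda_0$-regular and*
$$\inf_{T\ge0}\ \sup_{\|f\|\le1}\ \|e^{-T\mathbf L^{\rm sym}}P_nf-P_ne^{-\mathcal L}f\|_{\rm rms}\ge c .$$

**Remark 2.** The choice of Johnson et al. (2023) is $k\asymp\epsilon^{-4}\log n$, which meets the hypothesis on $k$ when $\epsilon$ is small. Consequently, any bound $C_d(\log n/n)^{1/(d+4)}\|f\|$ for the heat filter on this graph must have $C_d\ge c\sqrt d$. For small $\epsilon$, the failure is caused by smooth signals with $\langle f,\mathcal Lf\rangle\le C$.

The remaining exponential dependence cannot be removed.

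**Theorem 6.** *For every sufficiently large $d$, there is a $\Lambda_0$-regular pair $(\mathbb S^d,\mu)$ with the following property. Let $n\le2^d$, and let $\hat{\mathbf u}$ be any estimator based on $(x_i,f(x_i))_{i\le n}$ and on knowledge of $\mu$. Then*
$$\sup_{\|f\|_\infty\le1}\|\hat{\mathbf u}-P_ne^{-\mathcal L}f\|_{\rm rms}\ge1/3 .$$

## 6 Conclusions

For fixed $\Lambda\ge\Lambda_0$ and a fixed small accuracy, the worst-case sample complexity of implementing MFCNs is $e^{\Theta(d)}$. The symmetric $k$-NN graph misses this order by a factor $d^{\Omega(d)}$, and a change in how the same neighbor lists are used attains it. We have not determined the best base of the exponential, and Theorem 5 does not treat weighted graphs or very small $k$. Definition 1 also excludes products with an unbounded number of factors, such as $(\mathbb S^1)^d$.

## Appendix A: Local Estimates

**Lemma 1.** *There is $r_0\ge c$ with the following property. Fix $x_0\in\mathcal M$ and let $x(z)$ be as in Definition 1. Then there is a smooth map $y(z,v)$, defined for $|z|,|v|<r_0$, such that $y(z,\cdot)$ is a $C$-Lipschitz diffeomorphism onto $\mathcal M\cap B(x(z),r_0)$ and $|y(z,v)-x(z)|=|v|$. It pulls $\mu$ back to $\omega_d^{-1}e^{-d\Phi(z,v)}dv$, where $\Phi(z,0)=U(x(z))$ and $\|\Phi\|_{C^2}\le C$.*

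*Proof.* Write $x(z+u)-x(z)=Qu$ with $Q=\int_0^1Dx(z+tu)\,dt$. Then $Q^\top Q=I+\mathcal O(|z|^2+|u|^2)$. By the binomial series, $(Q^\top Q)^{1/2}$ has derivatives up to order three bounded by $C$ when $|z|,|u|\le c$.

Put $v=(Q^\top Q)^{1/2}u$, so that $|v|=|x(z+u)-x(z)|\ge|u|$. For small $r_0$, we have $\|D_uv-I\|\le1/2$ on $|z|,|u|\le2r_0$. The inverse function theorem gives an inverse $u(z,v)$ on $|v|<r_0$, with derivatives up to order three bounded by $C$. Set $y=x(z+u(z,v))$. This map is onto the stated set because the graph contains $\mathcal M\cap B(x_0,1/\Lambda)$.

With $G=(D_vy)^\top D_vy$, we have $\Phi=U(y)-\frac1{2d}\log\det G$. Here $G=I$ at $v=0$, and $\|G^{\pm1}\|\le C$. The first two directional derivatives of $\log\det G$ are traces of $d\times d$ matrices of norm at most $C$. Dividing by $d$ proves the claim. ∎

We will use the Bakry–Émery criterion (Bakry et al., 2014). It states that a probability measure $e^{-V}d\mathrm{vol}$ on a closed connected manifold with $\mathrm{Ric}+\nabla^2V\ge\beta>0$ satisfies $\operatorname{Var}F\le\beta^{-1}\mathbb E|\nabla F|^2$. Define
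$$\psi(x,y)=r(x)^2-|x-y|^2,\qquad s_j(x)=\mathbb E[\psi(X,Y)^j\mid X=x].$$
Derivatives of $\psi$ are always covariant derivatives in $x$.

**Lemma 2.** *After decreasing $r_0$, we have for $0<t<r_0$*
$$(t/C)^d\le\mu(B(x,t))\le(Ct)^d,\qquad t\,\partial_t\log\mu(B(x,t))\ge d/2.\tag{3}$$
*If $\epsilon\le c$, then $r,s_1,s_2$ are smooth, and*
$$r=\epsilon e^U(1+\mathcal O(\epsilon^2)),\qquad|\nabla\log r|+\|\nabla^2\log r\|\le C,\tag{4}$$
$$s_1=\tau\rho^{-2/d}(1+\mathcal O(\epsilon^2))\asymp\frac{\epsilon^2}d,\quad s_2\le Cs_1^2,\quad|\nabla s_j|\le Cs_j\ \ (j=1,2),\quad\|\nabla^2s_2\|\le C\epsilon^2s_1.\tag{5}$$
*Wherever $\psi\ge0$,*
$$|\nabla\psi|\le C\epsilon,\qquad\|\nabla^2\psi+2I\|\le C\epsilon^2.\tag{6}$$

*Proof.* We work in the coordinates $z$. At $z=0$, partial derivatives of order at most two agree with covariant ones.

For $j=0,1,2$, let $V_j(z,t)=\int_{B(x(z),t)}(t^2-|x(z)-y|^2)^j\,d\mu(y)$. Let $v$ consist of the first $d$ coordinates of a uniform point of $\mathbb S^{d+2j+1}$. Its density is proportional to $(1-|v|^2)^j$ on the unit ball. By Lemma 1,
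$$V_j=b_j\,t^{d+2j}e^{-dH_j(z,t)},\qquad H_j(z,t)=-\frac1d\log\mathbb E\,e^{-d\Phi(z,tv)},$$
where $b_j$ depends only on $d$ and $j$, and $b_0=1$. The formula for $H_j$ also makes sense for negative $t$.

This sphere has Ricci curvature at least $d$, and on it the function $\Phi(z,tv)$ has Hessian $\mathcal O(|t|)$. For $|t|<r_0$, the tilted measure proportional to $e^{-d\Phi(z,tv)}$ therefore has Poincaré constant at most $2/d$. Let $\partial$ be a unit directional derivative in $(z,t)$. Under the tilted measure,
$$\partial H_j=\mathbb E\,\partial[\Phi(z,tv)],\qquad\partial^2H_j=\mathbb E\,\partial^2[\Phi(z,tv)]-d\operatorname{Var}\big(\partial[\Phi(z,tv)]\big).$$
The function $\partial[\Phi(z,tv)]$ is $C$-Lipschitz in $v$, so the variance is at most $C/d$. Hence $\|H_j\|_{C^2}\le C$. Since $H_j$ is even in $t$,
$$\partial_tH_j=\mathcal O(t),\qquad H_j=U(x(z))+\mathcal O(t^2).$$
This gives (3). The radius solves $\log r-H_0(z,r)=\log\epsilon$, and implicit differentiation in the variable $\log r$ gives (4).

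For $j=1,2$, we have $\partial_tV_j=2jtV_{j-1}$. Since $s_j=V_j(z,r)/q$ and $s_0=1$, it follows that
$$\frac{s_j}{s_{j-1}}=\frac{2j\,r^2}{d+2j-d\,r\,\partial_tH_j(z,r)}.$$
The denominator is $(d+2j)(1+\mathcal O(\epsilon^2))$, and its gradient is $\mathcal O(d)$. Together with $e^{2U}=(\omega_d\rho)^{-2/d}$, this proves the first three parts of (5). Next, $\log s_2=\text{const}+(d+4)\log r-dH_2(z,r)$ has Hessian $\mathcal O(d)$. Therefore $\|\nabla^2s_2\|\le Cd\,s_2\le C\epsilon^2s_1$.

Finally, $\nabla^2|x-y|^2=2I+2\langle\mathrm{II}_{\mathcal M},x-y\rangle$, where $\mathrm{II}_{\mathcal M}$ is the second fundamental form. The normal component of $x-y$ is $\mathcal O(|x-y|^2)$. With (4), this proves (6). ∎

## Appendix B: The Proof of Theorem 1

Write $\operatorname{div}_\mu Z=\rho^{-1}\operatorname{div}(\rho Z)$ and $\Delta_\mu=\operatorname{div}_\mu\nabla$. By the Gauss equation, $\mathrm{Ric}_\mu:=\mathrm{Ric}+d\,\nabla^2U\ge-Cd$.

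**Lemma 3.** *If $\epsilon\le c$, then for every $y\in\mathcal M$ and every $f\in H^1(\mathcal M)$,*
$$(2-C\epsilon^2)\operatorname{Var}(f(X)\mid Y=y)\le\mathbb E\big[\psi(X,y)|\nabla f(X)|^2\,\big|\,Y=y\big].$$

*Proof.* By (4), $|\nabla r|\le C\epsilon$. In the chart of Lemma 1 centered at $y$, the function $|x-y|-r(x)$ thus has derivative at least $1/2$ along rays. So $S_y=\{\psi>0\}$ is connected and has smooth boundary. By (6), for small $\epsilon$ the second fundamental form of this boundary satisfies $\mathrm{II}=-\nabla^2\psi/|\nabla\psi|\ge I$. Also,
$$-\Delta_\mu\psi=-\Delta\psi+d\,\nabla U\cdot\nabla\psi\ge d\quad\text{on }S_y.\tag{7}$$

Fix $a>0$ and put $\chi=\psi+a$. Let $u$ be a first nonconstant Neumann eigenfunction on $S_y$ of the uniformly elliptic operator $\mathcal Tu=\operatorname{div}_\mu(\chi\nabla u)$, with $\mathcal Tu=-\lambda u$. It is smooth up to the boundary. It suffices to prove $\lambda\ge2-C\epsilon^2$ and then let $a\to0$. All integrals below carry the weight $\rho$. Set
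$$E_1=\int\chi|\nabla u|^2,\quad E_2=\int\chi^2|\nabla u|^2,\quad E_3=\int\chi^2\|\nabla^2u\|_{\rm HS}^2,\quad E_\partial=\int_{\partial S_y}\chi^2|\nabla u|^2 .$$

Let $p=\nabla\psi\cdot\nabla u$, so that $\mathcal Tu=\chi\Delta_\mu u+p$. Integration by parts gives $\int\chi\nabla u\cdot\nabla p=-\int p\,\mathcal Tu$, and hence
$$\lambda E_1=\int(\mathcal Tu)^2=-\int\chi\nabla u\cdot\nabla\mathcal Tu=\int p^2-\int\chi^2\,\nabla u\cdot\nabla\Delta_\mu u.$$
Bochner's formula reads $\frac12\Delta_\mu|\nabla u|^2=\nabla u\cdot\nabla\Delta_\mu u+\|\nabla^2u\|_{\rm HS}^2+\mathrm{Ric}_\mu(\nabla u,\nabla u)$. On the boundary, the Neumann condition gives $\frac12\partial_\nu|\nabla u|^2=-\mathrm{II}(\nabla u,\nabla u)$. Therefore
$$-\int\chi^2\,\nabla u\cdot\nabla\Delta_\mu u\ge E_3-CdE_2+E_\partial+2\int\chi\,\nabla^2u(\nabla\psi,\nabla u).$$
By (6), the last integral satisfies
$$\int\chi\,\nabla^2u(\nabla\psi,\nabla u)=\int\chi\nabla u\cdot\nabla p-\int\chi\,\nabla^2\psi(\nabla u,\nabla u)\ge-\int p\,\mathcal Tu+(2-C\epsilon^2)E_1.$$
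Combining these three displays with $p^2-2p\,\mathcal Tu\ge-(\mathcal Tu)^2$ yields
$$2\lambda E_1\ge2(2-C\epsilon^2)E_1+E_3+E_\partial-CdE_2.\tag{8}$$

It remains to absorb the curvature term. By (7), integration by parts, and $|\nabla\psi|\le C\epsilon$,
$$dE_2\le-\int\chi^2|\nabla u|^2\Delta_\mu\psi\le C\epsilon^2E_1+C\epsilon\sqrt{E_2E_3}+C\epsilon E_\partial .$$
Young's inequality gives $dE_2\le C\epsilon^2E_1+C\epsilon^2E_3+C\epsilon E_\partial$. Substituting in (8) and taking $\epsilon$ small proves $\lambda\ge2-C\epsilon^2$. ∎

*Proof of Theorem 1.* Let $\mathcal A\phi=-\frac12\operatorname{div}_\mu(s_1\nabla\phi)$. By (5), the forms of $\mathcal A$ and $\tau\mathcal L$ agree up to a factor $1+\mathcal O(\epsilon^2)$. Also,
$$\mathcal Q(f):=\langle f,(I-\mathcal K)f\rangle=\mathbb E\operatorname{Var}(f(X)\mid Y).$$
Averaging Lemma 3 over $Y$ gives $\mathcal Q(f)\le(1+C\epsilon^2)\langle f,\mathcal Af\rangle$, which is the upper bound.

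For the lower bound, we differentiate $s_j=q^{-1}\int\psi_+^j\,d\mu(y)$ for $j=1,2$. Because $q$ does not depend on $x$,
$$\nabla s_1=\mathbb E[\nabla\psi\mid X],\quad\nabla s_2=2\,\mathbb E[\psi\nabla\psi\mid X],\quad\nabla^2s_2=2\,\mathbb E[\nabla\psi\otimes\nabla\psi+\psi\nabla^2\psi\mid X].\tag{9}$$
Given a smooth function $\phi$, define
$$\Psi=-\tfrac12\operatorname{div}_\mu(\psi\nabla\phi)=-\tfrac12(\nabla\psi\cdot\nabla\phi+\psi\Delta_\mu\phi).$$
Since $\psi$ vanishes on $\partial S_y$, the divergence theorem gives $\mathbb E[\Psi\mid Y]=0$. By (9), $\mathbb E[\Psi\mid X]=\mathcal A\phi$. Therefore
$$2\langle f,\mathcal A\phi\rangle=2\,\mathbb E\big[(f(X)-\mathbb E[f(X)\mid Y])\,\Psi\big]\le\mathcal Q(f)+\mathbb E\Psi^2.\tag{10}$$

Using (9) again, followed by (5) and (6),
$$\begin{aligned}4\,\mathbb E[\Psi^2\mid X]&=\big(\tfrac12\nabla^2s_2-\mathbb E[\psi\nabla^2\psi\mid X]\big)(\nabla\phi,\nabla\phi)+(\nabla s_2\cdot\nabla\phi)\Delta_\mu\phi+s_2(\Delta_\mu\phi)^2\\&\le(2+C\epsilon^2)s_1|\nabla\phi|^2+Cs_1^2(\Delta_\mu\phi)^2.\end{aligned}$$
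We have $s_1\Delta_\mu\phi=-2\mathcal A\phi-\nabla s_1\cdot\nabla\phi$ and $|\nabla s_1|^2\le C\epsilon^2s_1$. Hence
$$\mathbb E\Psi^2\le(1+C\epsilon^2)\langle\phi,\mathcal A\phi\rangle+C\|\mathcal A\phi\|^2.$$
Take $\phi=\mathcal A^{-1}u$, where $u$ is smooth with mean zero. Since inversion reverses form inequalities, (10) gives
$$\mathcal Q(f)\ge2\langle f,u\rangle-\big\langle u,\big((1+C\epsilon^2)(\tau\mathcal L)^{-1}+C\big)u\big\rangle.$$
Taking the supremum over $u$ gives $I-\mathcal K\ge\tau\mathcal L/(1+C\epsilon^2+C\tau\mathcal L)$, which is the lower bound.

Finally, add $I$ to the three operators in the theorem and invert. The two outer operators become functions of $\mathcal L$ that differ from $(1+\lambda)^{-1}$ by at most $C\epsilon^2$ on $[0,\infty)$. This proves the resolvent bound. ∎

## Appendix C: The Proofs of Theorems 2 and 3

We use a standard fact. If $R_1,R_2$ are self-adjoint with spectra in $[0,1]$ and $J$ is a bounded map between their Hilbert spaces, then
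$$\|\varphi(R_1)J-J\varphi(R_2)\|\le C\|\varphi\|_{C^2}\|R_1J-JR_2\|.\tag{11}$$
Indeed, Duhamel's formula gives $\|e^{itR_1}J-Je^{itR_2}\|\le|t|\,\|R_1J-JR_2\|$. Moreover, $\varphi$ has a compactly supported extension with $\int|t\,\hat\varphi(t)|\,dt\le C\|\varphi\|_{C^2}$.

*Proof of Theorem 2.* The operator $\mathcal K$ has kernel
$$\mathcal K(x,x')=\frac1q\int_{B_x\cap B_{x'}}\frac{d\mu(y)}{\mu(S_y)}=\langle\xi_x,\xi_{x'}\rangle,\qquad\xi_x(y)=\frac{1_{B_x}(y)}{\sqrt{q\,\mu(S_y)}}.$$
By (3) and (4), $C^{-d}q\le\mu(S_y)\le C^dq$, so $0\le\mathcal K(x,x')\le C^d/q$. Put $\mathbf G_{il}=\mathcal K(x_i,x_l)/n$ and $b_{ij}=1\{j\ne i,\ x_j\in B_{x_i}\}$. Let $\delta=C\sqrt{\log n/k}$ with $C$ large. The hypothesis on $k$ lets us assume that each quantity $C^d\delta$ below is at most $1/2$.

*Step 1: comparison of $\mathbf K$ and $\mathbf G$.* Let $Z=\{(x,y):\big||x-y|-r(x)\big|\le\delta r(x)\}$. Fix either variable and use the chart of Lemma 1 centered there. The section of $Z$ meets each ray within an interval of length $C\delta\epsilon$, at distance at most $C\epsilon$ from the origin. So every section has measure at most $C^d\delta q$. By (3), the balls about $x$ of radii $(1+\delta)r(x)$ and $(1-\delta)r(x)$ have measure at least $(1+\delta/4)q$ and at most $(1-\delta/4)q$, respectively.

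Bernstein's inequality and a union bound now show that, with probability at least $1-n^{-10}$, the following hold for all indices.

- If $a_{ij}\ne b_{ij}$, then $(x_i,x_j)\in Z$. Each row and each column contains at most $C^d\delta k$ such pairs.
- $N_j=n\mu(S_{x_j})(1+\mathcal O(C^d\delta))$.
- $\displaystyle\frac1k\sum_j\frac{b_{ij}b_{lj}}{n\mu(S_{x_j})}=\mathbf G_{il}+\mathcal O(C^d\delta/k)$.
- At most $C^dk$ samples lie within distance $4\max r$ of $x_i$.

For the third statement, condition on $x_i$ and $x_l$. The summands, including the factor $1/k$, are then independent, bounded by $C^d/k^2$, and nonzero with probability at most $q$.

Call this event $\Omega$. Its probability bound remains valid conditionally on any one sample, since this affects at most one term of each sum. On $\Omega$, the first three statements give $|\mathbf K_{il}-\mathbf G_{il}|\le C^d\delta/k$, and the fourth bounds the number of nonzero entries in each row. Both matrices are symmetric, so
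$$\|\mathbf K-\mathbf G\|\le C^d\delta\quad\text{on }\Omega.\tag{12}$$

*Step 2: eigenvalues.* We use Lemma 1 of Oliveira (2010), whose bound does not involve the dimension. If $\xi_i$ are i.i.d. vectors in a separable Hilbert space with $\|\xi_i\|^2\le M$ and $\|\mathbb E\,\xi_i\otimes\xi_i\|\le1$, then for $0<t\le1$,
$$\mathbb P\Big(\Big\|\frac1n\sum_i\xi_i\otimes\xi_i-\mathbb E\,\xi_1\otimes\xi_1\Big\|>t\Big)\le Cn^2e^{-cnt^2/M}.$$
For $\xi_i=\xi_{x_i}$, these two operators have the same nonzero eigenvalues as $\mathbf G$ and $\mathcal K$, respectively. Take $M=C^d/q$ and $t=C^d\delta$. By (12) and Weyl's inequality, the ordered eigenvalues of $\mathbf K$ and $\mathcal K$ differ by at most $C^d\delta$, with probability at least $1-n^{-9}$. By Theorem 1, the $j$-th min-max value of $\mathcal L_\epsilon$ is within $C\epsilon^2\lambda_j(1+\lambda_j)$ of $\lambda_j$. This proves part 1.

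*Step 3: filters.* Given $x_i$, the average $n^{-1}\sum_l\mathcal K(x_i,x_l)f(x_l)$ has variance at most $C^dk^{-1}\mathcal K(f^2)(x_i)$. Its mean differs from $\mathcal Kf(x_i)$ by $n^{-1}(\mathcal K(x_i,x_i)f(x_i)-\mathcal Kf(x_i))$. Thus
$$\|\mathbf GP_nf-P_n\mathcal Kf\|_{\rm rms}\le C^dk^{-1/2}\|f\|.$$
The conditional bound in Step 1 gives $\mathbb E[1_{\Omega^c}\|P_nf\|_2^2]\le n^{-10}\|f\|^2$ for every $f$. Since $\mathbf K$ and $\mathcal K$ are contractions, (12) yields
$$\|\mathbf KP_nf-P_n\mathcal Kf\|_{\rm rms}\le C^d\delta\|f\|.$$

View $P_n$ as an isometry into the Hilbert space of random vectors with norm $\|\cdot\|_{\rm rms}$. The identity
$$(\mathbf I+\mathbf L_n)^{-1}P_n-P_n(I+\mathcal L_\epsilon)^{-1}=\tau^{-1}(\mathbf I+\mathbf L_n)^{-1}(\mathbf KP_n-P_n\mathcal K)(I+\mathcal L_\epsilon)^{-1}$$
and Theorem 1 give $\|(\mathbf I+\mathbf L_n)^{-1}P_n-P_n(I+\mathcal L)^{-1}\|\le Ce_n$. Part 2 follows from (11).

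*Step 4: the choice of $k$.* Let $\epsilon_*=C_0(\log n/n)^{1/(d+8)}$, which is small when $n\ge C_1^d$ and $C_1$ is large in terms of $C_0$. The stated choice gives $\epsilon_*\le\epsilon\le2\epsilon_*$ and $k\ge C_0^{d+8}\epsilon_*^{-8}\log n$. The second term of $e_n$ is therefore at most $C^dC_0^{-(d+8)/2}\epsilon_*^2$. Taking $C_0\ge C^2$ proves (2). ∎

*Proof of Theorem 3.* Let $D_\ell$ denote the left side of the claimed bound, and let $F_\ell=\max_m\|f_m^{(\ell)}\|$ and $M_\ell=A_1^{(\ell)}A_2^{(\ell)}$. We follow the layerwise argument of Johnson et al. (2023). The filters and the activation are nonexpansive, and the hidden continuum signals are deterministic, so Theorem 2 applies to each of them. Thus
$$F_{\ell+1}\le M_\ell F_\ell,\qquad D_{\ell+1}\le M_\ell(D_\ell+CWe_nF_\ell).$$
Since $D_0=0$, the result follows by induction. ∎

## Appendix D: The Proof of Theorem 4

Assume that $|f|\le1$. Let $g(y)=\mathbb E[f(X)\mid Y=y]$, and let $b_{ij}$ be as in Appendix C. For each $i$, one of the sets $\{j:a_{ij}=1\}$ and $\{j:b_{ij}=1\}$ contains the other. Therefore
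$$\mathbb E\sum_j|a_{ij}-b_{ij}|=\mathbb E\,|\mathrm{Bin}(n-1,q)-k|\le2\sqrt k.$$
By the definition of $\mathbf K$ and the triangle inequality,
$$\sqrt n\,\|\mathbf KP_nf-P_n\mathcal Kf\|_1\le\frac1k\sum_j\Big|\sum_ia_{ij}(f(x_i)-g(x_j))\Big|+\frac1k\sum_i\Big|\sum_ja_{ij}(g(x_j)-\mathcal Kf(x_i))\Big|.$$
Replacing $a_{ij}$ by $b_{ij}$ costs at most $8n/\sqrt k$ in expectation. After this replacement, each inner sum has independent centered terms given the outer sample, and its second moment is at most $4k$. The expectation of the left side is thus at most $12n/\sqrt k$.

Now $e^{-s\mathbf L_n}$ is a contraction on $\ell^1$ and $\ell^\infty$, and $e^{-s\mathcal L_\epsilon}$ is a contraction on $L^\infty$. Put $\mathbf z=e^{-t\mathbf L_n}P_nf-P_ne^{-t\mathcal L_\epsilon}f$. Duhamel's formula gives $\mathbb E\|\mathbf z\|_1\le12t\sqrt n/(\tau\sqrt k)$, while $\|\mathbf z\|_\infty\le2/\sqrt n$. Hence $\|\mathbf z\|_{\rm rms}^2\le24t/(\tau\sqrt k)$. Theorem 1 and (11) give $\|e^{-t\mathcal L_\epsilon}-e^{-t\mathcal L}\|\le C_t\epsilon^2$, which completes the proof. ∎

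## Appendix E: The Proof of Theorem 5

Write points of $\mathbb S^d$ as $(x^0,\dots,x^d)$, and let $\rho\propto e^{d\kappa x^0}$ with $0\le\kappa\le1/20$. These pairs are $\Lambda_0$-regular for an absolute $\Lambda_0$. The hypotheses force $d$ and $n$ to be large. We abbreviate $\mathbf L=\mathbf L^{\rm sym}$ and note that
$$k\langle\mathbf u,\mathbf L\mathbf u\rangle\le\sum_{i,j}a_{ij}(\mathbf u_i-\mathbf u_j)^2\le2k\langle\mathbf u,\mathbf L\mathbf u\rangle.$$
Put $\Gamma_T(f)=\mathbb E\langle P_nf,e^{-T\mathbf L}P_nf\rangle$. By the Cauchy–Schwarz inequality, it suffices to find, for each $T$, a signal with $\|f\|\le C$ and $|\Gamma_T(f)-\langle f,e^{-\mathcal L}f\rangle|\ge c$.

The signal $g=\sqrt d\,x^1$ has mean zero and satisfies $\|g\|\asymp1$, $\|g\|_{L^4}\le C$, and $\langle g,\mathcal Lg\rangle\le C$. The Bakry–Émery criterion gives $\lambda_2\ge c$. Together with Jensen's inequality, this shows that
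$$c\le\langle g,e^{-\mathcal L}g\rangle\le\|g\|^2-c.\tag{13}$$

Let $B_x'=B(x,r'(x))$ have measure $q/2$, and let $\pi(dx,dy)=\frac2q1\{y\in B'_x\}\,\mu(dx)\mu(dy)$.

**Lemma 4.** *Let $\Psi(x,y)$ vanish unless $y\in B_x'$, and suppose that $f(x)=\frac2q\int(\Psi(x,y)-\Psi(y,x))\,d\mu(y)$ satisfies $\|f\|_{L^4}\le C$. Then*
$$\Gamma_T(f)\le C\|\Psi\|_{L^2(\pi)}(T^{-1/2}+k^{-1/2})+Cn^{-1/2}.$$

*Proof.* Put $\Psi_{ij}=\Psi(x_i,x_j)$ and $\mathbf v_i=\frac2{k\sqrt n}\sum_{j\ne i}(\Psi_{ij}-\Psi_{ji})$. Conditioning on $x_i$ and computing the mean and variance gives
$$\|\mathbf v-P_nf\|_{\rm rms}\le3k^{-1/2}\|\Psi\|_{L^2(\pi)}+\|f\|/n.$$
Since $k\ge C\log n$, with probability at least $1-1/n$ every sample $x_j\in B'_{x_i}$ with $j\ne i$ has $a_{ij}=1$. On this event, $\mathbf u=e^{-T\mathbf L}P_nf$ satisfies
$$\langle\mathbf v,\mathbf u\rangle=\frac2{k\sqrt n}\sum_{i\ne j}\Psi_{ij}(\mathbf u_i-\mathbf u_j)\le\Big(\frac8{kn}\sum_{i\ne j}\Psi_{ij}^2\Big)^{1/2}\langle\mathbf u,\mathbf L\mathbf u\rangle^{1/2}.$$
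We have $\langle\mathbf u,\mathbf L\mathbf u\rangle\le\|P_nf\|_2^2/T$ and $\mathbb E\sum_{i\ne j}\Psi_{ij}^2\le\frac{kn}2\|\Psi\|^2_{L^2(\pi)}$. The exceptional event contributes at most $n^{-1/2}\|f\|_{L^4}^2$ to $\Gamma_T(f)$. Adding these bounds proves the lemma. ∎

We now choose constants in the following order: a large $A$, a small $\epsilon_1$, and then the constants in the hypotheses of the theorem. The constants $c,C$ in the estimates of Case 1 do not depend on $A$.

**Case 1: $\epsilon\le\epsilon_1$.** Take $\kappa=A/(\epsilon\sqrt d)$. Since $\epsilon\ge n^{-1/d}$, our choices make $\kappa$, $A\epsilon$, and $1/d$ as small as we wish.

*Short times.* With probability at least $1-1/n\ge1-\epsilon^2$, all edges have length at most $C\epsilon$. By symmetry in the coordinates $x^1,\dots,x^d$,
$$\|g\|^2-\Gamma_T(g)\le T\,\mathbb E\langle P_ng,\mathbf LP_ng\rangle\le\frac T{nk}\,\mathbb E\sum_{i,j}a_{ij}|x_i-x_j|^2\le CT\epsilon^2.$$
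By (13), the signal $g$ settles all $T\le c_1\epsilon^{-2}$, for an absolute $c_1>0$.

*The drift along an edge.* Consider a density proportional to $(1-a^2)^{m/2}e^{m\beta a}$ on $(-1,1)$, with $m$ large and $|\beta|\le1/10$. Its mode is a smooth function $\vartheta(\beta)=\beta+\mathcal O(\beta^3)$. The second derivative of its logarithm is at most $-m$ everywhere and at least $-3m$ on $[-\frac12,\frac12]$. So, within $10/\sqrt m$ of the mode, the density is $\asymp\sqrt m$ and its logarithmic derivative is $\mathcal O(\sqrt m)$.

Under $\mu$, the coordinate $x^0$ has such a density, with $m=d-2$ and mode $a_*=\vartheta(\kappa d/(d-2))$. Hence $\eta(x)=\sqrt d\,(x^0-a_*)$ has a density $p$ with $p\asymp1$ and $|p'|\le C$ on $[-2,2]$.

Let $(X,Y)\sim\pi$, and condition on $X=x$ with $|\eta(x)|\le1$. Put $a=x^0$ and $R=|Y-x|$. The radius $r'$ depends only on $x^0$. Let $r_*\asymp\epsilon$ be its value at $a_*$. By (3), we have $R\ge e^{-1/d}r'(x)$ with probability at least $1/3$. On that event, (4) gives $R=r_*(1+\mathcal O(d^{-1/2}))$. In polar coordinates about $x$,
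$$Y^0-a=-\tfrac12aR^2+\varsigma\,\Theta,\qquad\varsigma=R\sqrt{1-R^2/4}\,\sqrt{1-a^2}.$$
Given $R$, the variable $\Theta$ has density proportional to $(1-\theta^2)^{(d-3)/2}e^{d\kappa\varsigma\theta}$. The conditional mode of $Y^0-a$ is therefore
$$M(a,R)=-\tfrac12aR^2+\varsigma\,\vartheta\big(\kappa\varsigma d/(d-3)\big).$$
Since $|\partial_aM|\le C\epsilon^2$ and $|\partial_RM|\le C\epsilon$, on our event
$$\sqrt d\,M(a,R)=s+\mathcal O(\epsilon^2),\qquad s:=\sqrt d\,M(a_*,r_*).$$
Moreover, $M(a_*,r_*)=\kappa r_*^2\big(\frac12+\mathcal O(\kappa+\epsilon+1/d)\big)$. Thus $s\asymp A\epsilon$, so $s$ is small and $s\ge r_*$.

The density estimate for $\Theta$ now shows that $\eta(Y)-\eta(x)$ has conditional density at least $c/r_*$ on $I_*=[s-r_*,s+r_*]$. Consequently, the joint density $J$ of $(\eta(X),\eta(Y))$ satisfies $J(\eta,\eta')\ge c/r_*$ whenever $|\eta|\le1$ and $\eta'-\eta\in I_*$.

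*Long times.* Fix a nonzero smooth function $b$ supported in $[-1,1]$. For $y\in B_x'$, with $\eta=\eta(x)$ and $\eta'=\eta(y)$, set
$$\Psi(x,y)=\frac{b(\eta)\,1_{I_*}(\eta'-\eta)}{2r_*\,s\,J(\eta,\eta')},$$
read as zero when the numerator vanishes. Then $|\Psi|\le C/s$. By rotational symmetry, the function $f$ of Lemma 4 depends only on $\eta$. Testing against functions of $\eta$ shows that
$$f=\frac{b-\bar b}{s\,p}\circ\eta,\qquad\bar b(t)=\frac1{2r_*}\int_{I_*}b(t-z)\,dz.$$
Taylor's theorem gives $(b-\bar b)/s=b'+\mathcal O(s)$ in $C^1$, and this function is supported in $[-2,2]$. Hence $|f|\le C$, $\|f\|\ge c$, and $|\nabla f|\le C\sqrt d$. It follows that $\langle f,\mathcal Lf\rangle\le C$, and Jensen's inequality gives $\langle f,e^{-\mathcal L}f\rangle\ge c_2$, with $c_2$ independent of $A$.

For $T\ge c_1\epsilon^{-2}$, on the other hand, Lemma 4 gives $\Gamma_T(f)\le C/A+Cn^{-1/2}$. This is at most $c_2/2$ once $A$ and $n$ are large.

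**Case 2: $\epsilon>\epsilon_1$.** Take $\kappa=0$. Then $\pi$ is symmetric and $\mathbb E[Y\mid X]=(1-\gamma)X$, where $\gamma=\frac12\mathbb E|X-Y|^2\ge c\epsilon^2$ by (3). Take $\Psi=(g(x)-g(y))/(2\gamma)$ for $y\in B_x'$. This gives $f=g$ in Lemma 4, with $\|\Psi\|_{L^2(\pi)}\le C/\epsilon$. By (13) and $k\ge C\epsilon^{-2}$, the signal $g$ settles all $T\ge T_0$, for an absolute $T_0$.

For $T\le T_0$, use the compactness of $e^{-\mathcal L}$ to choose $f$ with values $\pm1$ and $\|e^{-\mathcal L}f\|\le e^{-4T_0}/2$. Since $\langle P_nf,\mathbf LP_nf\rangle\le4$, Jensen's inequality gives $\Gamma_T(f)\ge e^{-4T_0}$. ∎

## Appendix F: The Proof of Theorem 6

By (3) for the uniform measure and a packing argument, there are an absolute $a\in(0,r_0)$ and $N=8^d$ points $z_i\in\mathbb S^d$ at mutual distances at least $4a$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let
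$$\rho\propto\exp\Big(dH\sum_i\chi(2|x-z_i|/a)\Big).$$
The balls $B(z_i,a)$ have equal measure. By (3), the complement of their union has measure at most $e^{-dH}(C/a)^d$. This is at most $8^{-d}$ for a large absolute $H$, and the pair is then $\Lambda_0$-regular for an absolute $\Lambda_0$.

We compare two random signals. The first is $f=\sum_i\pm\chi(|x-z_i|/a)$, with independent uniform signs. Its gradient is bounded by $C$ and vanishes on the balls $B(z_i,a)$, so
$$\|f-e^{-\mathcal L}f\|^2\le\langle f,\mathcal Lf\rangle\le C8^{-d}.$$
With probability at least $1-2^{1-d}$, the $n\le2^d$ samples fall in distinct balls. Given such samples, the observed values are independent uniform signs.

The second signal $f'$ takes independent uniform signs on the cells of a finite partition of $\mathbb S^d$. Since the heat kernel is bounded, $\mathbb E\|e^{-\mathcal L}f'\|^2\to0$ as the cells shrink. The samples also fall in distinct cells with probability tending to one.

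For a sufficiently fine partition, we can therefore couple the two experiments so that, with probability $1-o(1)$ as $d\to\infty$, they produce the same data and $\|P_nf\|_2=1$. On this event the estimator returns the same $\hat{\mathbf u}$, and
$$1\le\|P_n(f-e^{-\mathcal L}f)\|_2+\|\hat{\mathbf u}-P_ne^{-\mathcal L}f\|_2+\|\hat{\mathbf u}-P_ne^{-\mathcal L}f'\|_2+\|P_ne^{-\mathcal L}f'\|_2.$$
The first and last terms have expectation $o(1)$. In one of the two experiments, the expected error is thus at least $1/2-o(1)$, and so it is at least $1/3$ for some realization of the signal. ∎
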